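# Clustering Under Relaxed Voronoi Stability Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Blum and Sheffet [ABS10a] proved that a $k$-median instance can be solved in time $n^{O(1/\alpha)}$ if all Voronoi-based $(1+\alpha)$-approximations induce *exactly* the target clustering. They asked whether one can still cluster well when these approximations are only $\epsilon$-close to the target. Known results require either that non-Voronoi approximations be close as well, or that every cluster be large.

We answer the question with neither restriction. For every constant $\alpha\in(0,1]$, we give a deterministic polynomial time algorithm with error $O(\epsilon/\alpha)$. It handles $k$-median, $k$-means and all higher integer powers of the distance, with arbitrary candidate centers and cluster sizes. It extends to Euclidean $k$-median and $k$-means with unrestricted centers. The theorem of [ABS10a] is the case $\epsilon=0$. We also show that the error is optimal up to a constant factor unless P = NP, and that the exponent of the running time is optimal up to a constant factor under Gap-ETH.

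## 1 Introduction

When we group documents, images or proteins, an objective such as $k$-median is a stand-in for the partition we really want. These objectives are hard even to approximate. For $k$-median with specified candidate centers, ratios below $1+2/e$ are intractable [GK99, JMS02], and a recent preprint attains every larger ratio [OAI26]. This has led to the study of assumptions under which the desired partition can be found without a good approximation to the objective.

Balcan, Blum and Gupta [BBG13] assume that every clustering of cost at most $(1+\alpha)\mathsf{OPT}$ agrees with the target on all but an $\epsilon$ fraction of the points. They obtain error $O(\epsilon/\alpha)$ for $k$-median and $k$-means. Their analysis applies the assumption to clusterings that send points to their second-nearest centers, which no sensible algorithm would output.

Awasthi, Blum and Sheffet [ABS10a] therefore restrict the assumption to *Voronoi-based* clusterings, in which every point goes to its nearest center. Their main theorem on this notion (Theorem 14, extended in their Sections 4.3 and 4.5) recovers the target for $k$-median in time $n^{O(1/\alpha)}$, but only when $\epsilon=0$. A single point that changes sides in a near-optimal solution voids the guarantee. They leave open the case $\epsilon>0$, other objectives such as $k$-means, and Steiner points when $\alpha<1$.

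Later work gave approximation schemes for instances in which every optimal center is expensive to delete [ABS10b, CS17], relaxing the condition of Ostrovsky et al. [ORSS06]. These schemes cover $k$-means as well, and they give error $\epsilon$ on approximation-stable instances whose clusters all have more than about $\epsilon n$ points. That requirement forces $k=O(1/\epsilon)$. To our knowledge, no guarantee was known under the Voronoi-based assumption for general cluster sizes.

A different notion of stability is resilience to perturbations of the metric [BL10]. The other main theorem of [ABS10a] concerns this notion, and its factor (3, for one-sided perturbations) has since been reduced to $1+\sqrt2$ [BL16] and to 2 [AMM17]. The two notions are incomparable [ABS10a], and we study only the Voronoi-based one.

### 1.1 Our Results

We consider the sum of $p$-th powers of distances, so $p=1$ is $k$-median and $p=2$ is $k$-means. Let $N$ be the input length, and suppose that all Voronoi-based $(1+\alpha)$-approximations are $\epsilon$-close to the target.

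Our main result (Theorem 18) is an algorithm with **error $O(\epsilon/\alpha)$ and running time $N^{O(1/\alpha^{p+1})}$**. It needs no bound on cluster sizes and is given neither $\epsilon$ nor $\mathsf{OPT}$. Thus the accuracy of [BBG13] is achievable under the weaker assumption of [ABS10a]. If we are promised that $\epsilon=0$, the time drops to $N^{O(1/\alpha)}$. Corollary 19 extends the result to Euclidean spaces of any dimension, for every $\alpha>0$. Two short reductions in Section 5 show that the error and the exponent are both of the right order.

The proof distinguishes two cases, a dichotomy also used by Li and Svensson [LS16]. If few centers can be deleted cheaply, we approximate the objective, following ideas from [ABS10a, ABS10b, CS17]. The new case is when many centers can be deleted cheaply. The objective may then be hard to approximate, so we let the points *vote* between solutions instead. Cheap deletions make room for extra centers, so stability implies that extra centers barely change the optimal partition. We show that this forces a winner of the vote to be close to that partition.

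We use two tools from social choice. The first is the maximal lottery [Fis84], played over a polytope as in popular mixed matchings [KMN11]. The second is the existence of small Condorcet winning sets [CLR+25].

## 2 Notation and Preliminaries

We are given a set $X$ of $n$ data points, a finite set $F$ of at least $k$ candidate centers, and a metric $d$ on $X\cup F$. Distinct points may be at distance zero. The finite setting of [ABS10a] is $F=X$. We fix an integer $p\ge1$, and constants in $O(\cdot)$ depend only on $p$. The values $d(\cdot,\cdot)^p$ are given as rationals.

For $S\subseteq F$, let $\Phi(S)=\sum_{x\in X}d(x,S)^p$. Let $O$ minimize $\Phi$ over sets of $k$ candidates, and put $\mathsf{OPT}=\Phi(O)$.

Every point ranks $F$ by distance, with ties broken by a fixed order on $F$. We write $g\succ_x h$ if $x$ prefers $g$ to $h$, and $S(x)$ for the favorite of $x$ in $S$. The *Voronoi-based clustering* $V(S)$ groups the data points by their favorites. For $o\in O$, let $C_o=\{x\in X:O(x)=o\}$.

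For two partitions of the same set, $\mathrm{dist}(\mathcal A,\mathcal C)$ is the least number of points whose deletion makes them equal. This is the usual number of misclassified points under the best matching of clusters, and it satisfies the triangle inequality. A *conflict* is a pair of points that are together in exactly one of the two partitions. If there are $m$ disjoint conflicts, the distance is at least $m$. The *error* of a clustering is its distance from the target, divided by $n$.

## 3 $(1+\alpha,\epsilon)$-Stability to Voronoi-Based Approximations

**Definition 1** *Call $S\subseteq F$* near-optimal *if $|S|=k$ and $\Phi(S)\le(1+\alpha)\mathsf{OPT}$. An instance with target $\mathcal T$ is* $(1+\alpha,\epsilon)$-stable *if $\mathrm{dist}(V(S),\mathcal T)\le\epsilon n$ for every near-optimal $S$.*

We take $\alpha\le1$, since increasing $\alpha$ only strengthens the assumption. Put $\mu=2\epsilon n$. Then

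$$\mathrm{dist}(V(S),V(O))\le\mu\quad\text{for every near-optimal }S.\tag{1}$$

### 3.1 Comparison of Stability Notions

Under the assumption of [BBG13], few points are nearly equidistant from two optimal centers. Under Definition 1 a constant fraction may be, even when $\epsilon=0$ [ABS10a, Section 4.1.2].

The algorithm of [ABS10a] relies instead on each optimal center being far from all other clusters. This fails when $\epsilon>0$. There may be many small clusters that are cheap to delete, and together they may encode a hard instance that carries most of the cost. In that situation, comparing the costs of two proposed answers need not tell us which is more accurate.

### 3.2 Comparing the Optimum with a Constant Approximation

We first compute a set $L$ of $k$ candidates with $\Lambda:=\Phi(L)\le\rho\,\mathsf{OPT}$, where $\rho$ depends only on $p$. Single-swap local search does this in deterministic polynomial time [AGK+04, GT08]. If $k=1$ or $\Lambda=0$, we output $V(L)$, so assume otherwise.

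For $\ell\in L$, define

$$A_\ell=\{x\in X:L(x)=\ell\},\qquad n_\ell=|A_\ell|,\qquad s_\ell=d(\ell,L\setminus\{\ell\}),\qquad \Delta_\ell=n_\ell s_\ell^p.$$

The sets $F_\ell=\{g\in F:L(g)=\ell\}$ partition $F$, and we call them *families*. Let $u\in\{0,\dots,k\}$ be the largest integer such that at least $u$ centers of $L$ satisfy $u\Delta_\ell\le\Lambda$. The algorithm can compute all of these. In the analysis we also use $r_x=d(x,O)+d(x,L)$.

**Fact 2** *We have $\sum_x r_x^p\le2^p\Lambda$. If $g\in F\setminus F_\ell$, then $d(g,\ell)\ge s_\ell/2$.*

**Proof:** By convexity, the sum is at most $2^{p-1}(\mathsf{OPT}+\Lambda)$. For the second statement, $s_\ell\le d(\ell,g)+d(g,L(g))\le2d(g,\ell)$. ■

**Definition 3** *Let $0<\gamma\le1/8$. A pair $(o,\ell)\in O\times L$ is* $\gamma$-matched *if $O\cap F_\ell=\{o\}$ and*

$$\sum_{x\in A_\ell\cup C_o}r_x^p<\gamma^p\Delta_\ell/4.$$

*Its* core *is $K_o=\{x\in A_\ell\cup C_o:r_x<\gamma s_\ell\}$.*

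**Lemma 4** *Let $(o,\ell)$ be $\gamma$-matched. Then:*

*(a) $L\cap F_\ell=\{\ell\}$, $d(o,\ell)<\gamma s_\ell$, and $d(o,\ell)\le r_x$ for all $x\in A_\ell\cup C_o$.*

*(b) Every core point prefers both $o$ and $\ell$ to all candidates outside $F_\ell$. In particular, $K_o\subseteq A_\ell\cap C_o$.*

*(c) $|C_o\setminus K_o|<|K_o|$ and $|C_o|\le2n_\ell$.*

**Proof:** The definition forces $n_\ell>0$ and $s_\ell>0$, and the latter gives $L\cap F_\ell=\{\ell\}$. By Markov's inequality, fewer than $n_\ell/4$ points of $A_\ell\cup C_o$ lie outside the core. So $A_\ell$ contains a core point, and $d(\ell,O)<\gamma s_\ell$. By Fact 2, the optimal center nearest to $\ell$ lies in $F_\ell$, so it is $o$. Hence $d(o,\ell)=d(\ell,O)=d(o,L)$, and (a) follows from the triangle inequality.

A core point is at distance less than $2\gamma s_\ell\le s_\ell/4$ from both $o$ and $\ell$. By Fact 2, it is at distance more than $s_\ell/4$ from every candidate outside $F_\ell$. This proves (b). Finally, $3n_\ell/4<|K_o|\le n_\ell$ and $|C_o\setminus K_o|<n_\ell/4$, which gives (c). ■

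**Lemma 5** *The $\gamma$-matched pairs are disjoint, and there are at least $k-27(2/\gamma)^p(u+1)$ of them.*

**Proof:** Disjointness is immediate. Put $\theta=\gamma^p\Lambda/(8(u+1))$ and $v=u+2^p\Lambda/\theta$. Call $\ell\in L$ *bad* if $\Delta_\ell\le\Lambda/(u+1)$ or $\sum_{x\in A_\ell}r_x^p>\theta$. Call $o\in O$ *bad* if $\sum_{x\in C_o}r_x^p>\theta$. By the maximality of $u$ and Fact 2, each of $L$ and $O$ has at most $v$ bad centers.

If $\ell$ is not bad, then $n_\ell\, d(\ell,O)^p\le\theta<\gamma^p\Delta_\ell$, so $F_\ell$ meets $O$ by Fact 2. Thus at most $v$ families miss $O$. Since $|O|=|L|$, at most $v$ families contain two or more optimal centers.

So for all but $3v$ centers $\ell$, we have $O\cap F_\ell=\{o\}$ with neither $o$ nor $\ell$ bad. Such a pair is matched, because $2\theta<\gamma^p\Delta_\ell/4$. Lastly, $3v\le27(2/\gamma)^p(u+1)$. ■

Define

$$c=2^{p-1}(3^p+4^p\rho),\qquad j=\left\lfloor\frac{\alpha u}{6c}\right\rfloor.$$

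The next lemma says that the optimum has $j$ spare centers.

**Lemma 6** *There are a set $J\subseteq O$ of size $j$ and a map $\beta:J\to O\setminus J$ such that*

$$\sum_{o\in J}\sum_{x\in C_o}d(x,\beta(o))^p\le\alpha\,\mathsf{OPT}/2.$$

**Proof:** Assume $j>0$. Take $u$ centers of $L$ with $\sum\Delta_\ell\le\Lambda$, and join each to a nearest other center of $L$. In the graph induced on these $u$ centers, no subgraph has more edges than vertices, so the graph is 3-colorable. Let $D$ be an independent set of size at least $u/3$, and let $L'=L\setminus D$. Every member of $D$ has its chosen neighbor in $L'$, so $\Phi(L')\le2^{p-1}(\Lambda+\Lambda)=2^p\Lambda$.

Group the centers of $O$ by their favorite in $L'$. In each group, call a member closest to that favorite the *leader*. There are at least $u/3$ non-leaders. If $\beta(o)$ is the leader of the group of $o$, then $d(o,\beta(o))\le2d(o,L')$. Hence, for $x\in C_o$,

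$$d(x,\beta(o))\le3d(x,o)+2d(x,L').$$

The $p$-th powers of the right side sum over $X$ to at most $c\,\mathsf{OPT}$. The $j$ non-leaders with the smallest contributions therefore contribute at most $(3j/u)\,c\,\mathsf{OPT}\le\alpha\,\mathsf{OPT}/2$. ■

### 3.3 An Algorithm for Few Spare Centers

Suppose $j<4$, so that $u=O(1/\alpha)$. For a parameter $t$, we run the following algorithm.

1. Enumerate all sets $S$ of $k$ candidates with $|S\setminus L|\le t$.
2. For each $S$, choose the best single center for every cluster of $V(S)$. Extend the chosen centers arbitrarily to a set of size $k$.
3. Output the Voronoi-based clustering of the cheapest set produced in step 2.

#### 3.3.1 Proof of Correctness

Given a collection of matched pairs, put $\pi(o)=\ell$ for each pair $(o,\ell)$ in it, and $\pi(o)=o$ for the other optimal centers. The map $\pi$ is injective. For each pair in the collection, $\ell$ is the only member of $\pi(O)$ in $F_\ell$.

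**Claim 7** *For a suitable $t=O(1/\alpha^{p+1})$, the output has error at most $\epsilon$.*

**Proof:** Use all $\gamma$-matched pairs for $\gamma=\alpha/(20p)$. By Lemma 5, the set $S=\pi(O)$ is enumerated.

Suppose $x\in C_o$ and $S(x)=\pi(o')$ with $o'\ne o$. Put $a=d(x,\pi(o))$, so that $d(\pi(o),\pi(o'))\le2a$. If $o$ is matched to $\ell$, Fact 2 gives $s_\ell\le4a$, and hence $d(o,\pi(o))\le4\gamma a$. This bound is trivial if $o$ is unmatched, and it holds for $o'$ in the same way. Therefore

$$d(x,o')\le(1+4\gamma)a\le\frac{1+4\gamma}{1-4\gamma}\,d(x,o)\le(1+10\gamma)\,d(x,o).$$

So serving the cluster of each $\pi(o')$ from $o'$ costs at most $(1+10\gamma)^p\,\mathsf{OPT}\le(1+\alpha)\mathsf{OPT}$. Step 2 does at least as well, and Definition 1 applies to the output. ■

The next proof uses the two-center exchange from [ABS10a, Theorem 14].

**Claim 8** *If $\epsilon=0$, a suitable $t=O(1/\alpha)$ suffices.*

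**Proof:** Use the $1/8$-matched pairs that satisfy $\sum_{x\in C_o}d(x,\ell)^p\le\alpha\,\mathsf{OPT}/2$. Since $d(x,\ell)\le2r_x$ on $C_o$, this condition excludes only $O(1/\alpha)$ matched pairs. So $S=\pi(O)$ is enumerated.

Suppose $x\in C_o$ and $S(x)=\pi(o')$ with $o'\ne o$. The set $S'=(O\setminus\{o,o'\})\cup\{\pi(o),\pi(o')\}$ is near-optimal, so $V(S')=V(O)$.

If $o$ belongs to a pair we used, then in $S'$ its core chooses $\pi(o)$ while $x$ does not. Otherwise, $x$ prefers $\pi(o')$ to $o$, and hence to all of $O$. Then $o'$ belongs to a pair we used, and in $S'$ the point $x$ joins the core of $o'$. Both cases give a conflict, which is impossible. Thus $V(S)=V(O)$, and step 2 finds an optimal solution. ■

### 3.4 Handling Many Spare Centers

Now suppose $j\ge4$. Put $U=28\cdot16^p(u+1)$, and note that $U/j=O(1/\alpha)$. The algorithm has two ingredients.

**Dissent.** For $Y\subseteq X$ and $g\in F$, define

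$$\delta(Y,g)=\max_{h\in F}\big|\{x\in Y:h\succ_x g\}\big|,\qquad\delta(Y)=\min_{g\in F}\delta(Y,g).$$

We call $\delta(Y)$ the *dissent* of $Y$, and write $w(Y)$ for a candidate attaining the minimum.

**Popular assignments.** A *fractional assignment* $a$ on $Y$ gives each $x\in Y$ a distribution $a_x$ on $F$. Given a partition of $F$ into *blocks*, let

$$B(a,b)=\sum_{x\in Y}\ \Pr_{g\sim a_x,\;h\sim b_x}\big[\,g\succ_x h\text{ and }g,h\text{ lie in different blocks}\,\big],$$

where $g$ and $h$ are independent. For a nonempty polytope $\mathcal P$ of fractional assignments, call $a\in\mathcal P$ *popular* if $B(b,a)\le B(a,b)$ for all $b\in\mathcal P$.

The zero-sum game on $\mathcal P$ with payoff $B(a,b)-B(b,a)$ is bilinear and antisymmetric, so its value is zero. Hence a popular assignment exists. Dualizing the opponent's linear program gives a single linear program that finds one. The *label* of $x$ under $a$ is a block of largest $a_x$-mass.

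The algorithm is as follows.

1. Let $\mathcal P_1$ consist of the fractional assignments on $X$ for which there exist $y,z\in\mathbb R_{\ge0}^F$ with
$$a_x(g)\le y_g+z_g,\qquad y(F_\ell)\le1,\qquad\sum_{\ell\in L}\sum_{g\in F_\ell}y_g\,n_\ell\,d(g,\ell)^p\le2^p\Lambda,\qquad z(F)\le U,$$
for all $x,g,\ell$. Find a popular assignment, using the families as blocks. Let $X_\ell$ be the set of points labeled $F_\ell$.
2. Let $H$ consist of the $\min(k,2U)$ centers $\ell$ with the largest $\delta(X_\ell)$. Put $Y=\bigcup_{\ell\in H}X_\ell$.
3. Let $\mathcal P_2$ consist of the fractional assignments on $Y$ with $a_x(g)\le z_g$ for some $z\ge0$ satisfying $z(F)\le3U$. Find a popular assignment, using single candidates as blocks.
4. Form the partition $\mathcal D$ whose parts are the nonempty sets $X_\ell$ with $\ell\notin H$ and the label classes from step 3. If it has more than $k$ parts, keep the $k$ largest and move the remaining points into one of them. Output the result.

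#### 3.4.1 Proof of Correctness

Call $o\in O$ *regular* if it is $1/8$-matched and does not lie in $J\cup\beta(J)$. Otherwise call it *special*. A family is regular if it contains a regular center. By Lemma 5, there are at most $U$ special centers and at most $U$ non-regular families. We write $w_o=w(C_o)$ and $\delta_o=\delta(C_o)$.

We first reduce the analysis of a popular assignment to a question about sets of centers. For an integral assignment $b$, say that $Q\subseteq F$ *beats $b$ at $x$* if some $g\in Q$ outside the block of $b(x)$ satisfies $g\succ_x b(x)$.

**Fact 9** *Let $a$ be popular in $\mathcal P$, and let $b\in\mathcal P$ be integral. Suppose $a_x(g)\le\sum_i y^i_g$ for all $x,g$, where each $y^i$ is a nonnegative vector of total mass at most 1. Form $Q$ by drawing at most one candidate for each $i$, independently, with probabilities $y^i$. Then the number of points $x$ whose label is not the block of $b(x)$ is at most*

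$$8\;\mathbb E\,\big|\{x:Q\text{ beats }b\text{ at }x\}\big|.$$

**Proof:** Each such point puts mass at least $1/2$ outside the block of $b(x)$. So there are at most $2(B(a,b)+B(b,a))\le4B(a,b)$ of them.

Let $G_x$ be the set of candidates outside the block of $b(x)$ that $x$ prefers to $b(x)$. Then $B(a,b)=\sum_x a_x(G_x)$. The set $Q$ meets $G_x$ with probability at least $1-\exp(-a_x(G_x))\ge a_x(G_x)/2$. ■

Next we study what happens when a set $Q\subseteq F$ is added to $O$. A new center can either take a spare slot or replace the optimal center of its own family. If $g$ lies in the family $F_\ell$ of a regular center $o$, the replacement costs at most $\sigma(g)=\sum_{x\in C_o}d(x,g)^p$. Lemma 4 gives $d(x,g)\le2r_x+d(g,\ell)$ on $C_o$ and $|C_o|\le2n_\ell$, so

$$\sigma(g)\le4^p\sum_{x\in C_o}r_x^p+2^p\,n_\ell\,d(g,\ell)^p.\tag{2}$$

A set of *replacements* is a set $R\subseteq Q\setminus O$ whose members lie in distinct regular families and satisfy $\sigma(g)\le\alpha\,\mathsf{OPT}/8$. Given $Q$ and $R$, we assign weights to $O\cup Q$ by

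$$\omega(g)=\begin{cases}2\sigma(g)/(\alpha\,\mathsf{OPT})&\text{if }g\in R,\\ 0&\text{if }g\in O\setminus J,\\ 1/j&\text{otherwise.}\end{cases}$$

All weights are at most $1/4$. Let $W$ be their sum.

**Lemma 10** *Let $P\subseteq O\cup Q$ have weight at most 1. Suppose $P$ does not contain both a replacement and the regular center of its family. Then there is a near-optimal $S$ with $P\subseteq S\subseteq O\cup P$.*

**Proof:** Let $D$ be the set of regular centers whose families meet $P\cap R$, and put $S_0=(O\setminus(J\cup D))\cup P$. We removed $j+|D|$ centers. We added $|D|$ replacements and at most $j$ centers of weight $1/j$. So $|S_0|\le k$.

For $o\in J$, serve $C_o$ from $\beta(o)$, which lies in $S_0$ because it is special and not in $J$. For $o\in D$, serve $C_o$ from its replacement. These two groups of clusters each cost at most $\alpha\,\mathsf{OPT}/2$, by Lemma 6 and the weight bound respectively. Thus $\Phi(S_0)\le(1+\alpha)\mathsf{OPT}$. Extend $S_0$ to size $k$ using centers of $O$. ■

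Lemma 10 lets us apply stability to one unit of weight at a time. The following combinatorial lemma combines these applications with only a linear loss.

**Lemma 11** *Let $\mathcal A$ and $\mathcal C$ be partitions of the same set. Give the parts of $\mathcal A$ weights in $[0,1/4]$, with total at most $W$. Suppose that on every union of parts of $\mathcal A$ of total weight at most 1, the two partitions are at distance at most $\mu$. Then $\mathrm{dist}(\mathcal A,\mathcal C)\le(4W+2)\mu$.*

**Proof:** In each $A\in\mathcal A$, choose a maximal collection of disjoint pairs that are separated by $\mathcal C$. The remainder $A'$ lies within one part of $\mathcal C$.

For each $C\in\mathcal C$, list the nonempty remainders inside $C$ as $A'_1,A'_2,\dots$, in order of nonincreasing size. Whenever $A'_{2i}$ exists, couple $A_{2i-1}$ with $A_{2i}$, and pair each point of $A'_{2i}$ with a distinct point of $A'_{2i-1}$.

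The pairs of both kinds are disjoint conflicts. Let $m$ be their number. Delete the pairs of the first kind and every $A'_i$ with $i\ge2$. This makes the partitions equal, and it deletes at most $2m$ points because $|A'_{2i+1}|\le|A'_{2i}|$.

Every couple and every uncoupled part has weight at most $1/2$, so they can be packed into at most $2W+1$ bins of capacity 1. Each chosen conflict lies within one bin, and a bin contains at most $\mu$ disjoint conflicts. Hence $m\le(2W+1)\mu$. ■

**Corollary 12** *(a) For any $Q$ and $R$, there is a set $Z$ of at most $(4W+2)\mu$ points with the following property. For every special $o$ with $C_o\not\subseteq Z$, all points of $C_o\setminus Z$ have the same favorite $h_o$ in $O\cup Q$.*

*(b) If $|Q|\le36U$, there is a set $Z$ of $O(\mu/\alpha)$ points for which this holds for every $o\in O$ with $C_o\not\subseteq Z$, and the centers $h_o$ are distinct.*

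**Proof:** For (a), restrict $V(O\cup Q)$ and $V(O)$ to the clusters of special centers. Give each part of the former the weight of its center. Let $P$ be a set of these centers with weight at most 1. It contains no regular center, since every point prefers its own optimal center to the others.

Lemma 10 gives a near-optimal $S$ with $P\subseteq S\subseteq O\cup Q$. On the points whose favorite in $O\cup Q$ lies in $P$, the partitions $V(S)$ and $V(O\cup Q)$ coincide. So (1) verifies the hypothesis of Lemma 11.

For (b), take $R=\emptyset$. The same argument now applies on all of $X$, and $W\le1+36U/j=O(1/\alpha)$. ■

A new center may still take over an entire cluster, since this does not change the partition. To control such takeovers, we show that clusters have small dissent. We need the following theorem.

**Fact 13 ([CLR+25])** *For any nonempty finite set of voters with strict rankings of finitely many candidates, there is a set $G$ of at most six candidates such that, for every $h\notin G$, fewer than half of the voters prefer $h$ to all members of $G$.*

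**Lemma 14** *If $I\subseteq O$ and $|I|\le3U$, then $\sum_{o\in I}\delta_o=O(\mu/\alpha)$.*

**Proof:** For each $o\in I$ with $C_o\ne\emptyset$, apply Fact 13 to the voters $C_o$ to obtain $G_o$. For each $g\in G_o$, choose a challenger that attains $\delta(C_o,g)$. Let $Q$ consist of all the sets $G_o$ and all the challengers. Then $|Q|\le36U$, so Corollary 12(b) gives $Z$ and the centers $h_o$.

It suffices to show that $\delta_o\le2|C_o\cap Z|$. This is clear if $C_o\subseteq Z$. If $h_o\in G_o$, then every point of $C_o$ that prefers the challenger of $h_o$ to $h_o$ lies in $Z$, and there are at least $\delta_o$ such points. If $h_o\notin G_o$, then all of $C_o\setminus Z$ prefers $h_o$ to every member of $G_o$. Hence $|C_o\cap Z|>|C_o|/2\ge\delta_o/2$. ■

We now analyze step 1. The *home* of $o\in O$ is $L(o)$ if $o$ is regular, and $L(w_o)$ if $o$ is special. Let $Z_1$ be the set of points $x$ that do not lie in $X_\ell$, where $\ell$ is the home of $O(x)$.

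**Claim 15** *$|Z_1|=O(\mu/\alpha)$.*

**Proof:** For $x\in C_o$, put $b(x)=o$ if $o$ is regular and $b(x)=w_o$ otherwise. Then $b\in\mathcal P_1$. Indeed, take $y$ to be the indicator of the regular centers and $z$ the indicator of $\{w_o:o\text{ special}\}$. The cost constraint follows from Lemma 4(a) and Fact 2.

Now let $y,z$ be the vectors of the popular assignment. Form $Q$ with one draw from the restriction of $y$ to each family, and $U$ draws from $z/U$. By Fact 9, it suffices to bound the expected number of points at which $Q$ beats $b$.

Let $Q'$ be the set of $y$-draws in regular families, and let $R=\{g\in Q'\setminus O:\sigma(g)\le\alpha\,\mathsf{OPT}/8\}$. Since $1/j\le1/4$, every $g\in Q'$ has weight at most $2\sigma(g)/(\alpha\,\mathsf{OPT})$. There are at most $2U$ other draws, and $J$ has total weight 1. By (2), Fact 2 and the constraints on $y$,

$$\mathbb E\,W\le1+\frac{2U}{j}+\frac{2}{\alpha\,\mathsf{OPT}}\,\mathbb E\sum_{g\in Q'}\sigma(g)=O(1/\alpha).\tag{3}$$

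Fix $Q$. We count the two types of clusters separately.

*Case 1: special centers.* Apply Corollary 12(a). If $Q$ beats $b$ at $x\in C_o\setminus Z$, then $h_o\succ_x w_o$. At most $\delta_o$ points of $C_o$ have this preference. So these clusters contribute at most $(4W+2)\mu+\sum_{o\text{ special}}\delta_o$.

*Case 2: regular centers.* Here only members of $Q\setminus O$ can beat $b$. Pack them into at most $2W+1$ bins of weight at most 1. Fix a bin, and suppose it beats $b$ at $m$ points of these clusters.

Mark each family independently with probability $1/2$, and let $P_1$ consist of the members of the bin in marked families. For each of the $m$ points, with probability at least $1/4$, the family of its optimal center is unmarked and $P_1$ beats $b$ at that point. Fix a marking for which this holds for at least $m/4$ points.

Let $P$ consist of $P_1$ and the regular centers of all unmarked families. Lemma 10 gives a near-optimal $S$ with $P\subseteq S\subseteq O\cup P$. For an unmarked regular family with center $o$, we have $S\cap F_\ell=\{o\}$, so all of $K_o$ chooses $o$ in $S$. The points of $C_o$ at which $P_1$ beats $b$ do not choose $o$. By Lemma 4(c), they can be paired with distinct points of $K_o$. These pairs are disjoint conflicts between $V(S)$ and $V(O)$, so $m/4\le\mu$. Over all bins, these clusters contribute at most $4(2W+1)\mu$.

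The claim follows by taking expectations and applying (3) and Lemma 14. ■

Step 1 thus keeps the optimal clusters nearly intact, but it merges clusters that share a home. We show that the merges left in place are harmless, and that step 3 undoes the others.

**Claim 16** *After deleting $O(\mu/\alpha)$ points, each $X_\ell$ with $\ell\notin H$ meets at most one optimal cluster.*

**Proof:** We may assume $H\ne L$, so $|H|=2U$. Call $\ell$ *mixed* if it is the home of a special center. At most $U$ centers are mixed, and at most $2U$ optimal centers have mixed homes.

An unmixed $\ell$ is the home of at most one center $o$. In that case $X_\ell\setminus Z_1\subseteq C_o$, and so

$$\delta(X_\ell)\le\delta_o+|X_\ell\cap Z_1|.$$

If there is no such $o$, then $X_\ell\subseteq Z_1$ and the first term can be omitted. Sum this inequality over $U$ unmixed members of $H$. By Lemma 14, Claim 15 and the choice of $H$, the quantity $\tau=\max_{\ell\notin H}\delta(X_\ell)$ satisfies $U\tau=O(\mu/\alpha)$.

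Apply Corollary 12(b) to $Q=\{w(X_\ell):\ell\notin H\text{ is mixed}\}$, and delete $Z\cup Z_1$. Suppose $o$ has a mixed home $\ell\notin H$, and $h_o\ne w(X_\ell)$. Every remaining point of $C_o$ lies in $X_\ell$ and prefers $h_o$ to $w(X_\ell)$, so there are at most $\tau$ of them. Delete these points too, which removes at most $2U\tau$ in total.

Any cluster that still meets such a mixed $X_\ell$ has $h_o=w(X_\ell)$. Since the centers $h_o$ are distinct, there is at most one. The unmixed sets were handled by deleting $Z_1$. ■

**Claim 17** *On $Y$, the partition from step 3 is at distance $O(\mu/\alpha)$ from $V(O)$.*

**Proof:** Let $I$ be the set of optimal centers with homes in $H$. Then $|I|\le3U$, and $Y\setminus Z_1\subseteq\bigcup_{o\in I}C_o$. If $I$ is empty we are done. Otherwise, put $b(x)=w_o$ for $x\in Y\cap C_o$ and $o\in I$. Send the other points of $Y$ to any one of these candidates. Then $b\in\mathcal P_2$.

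Let $z$ be the vector of the popular assignment, and form $Q$ with $3U$ draws from $z/(3U)$. By Corollary 12(b) and the argument of Case 1 above, $Q$ beats $b$ at no more than $|Z_1|+|Z|+\sum_{o\in I}\delta_o=O(\mu/\alpha)$ points. By Fact 9, all but $O(\mu/\alpha)$ points $x\in Y$ receive the label $w_{O(x)}$.

It remains to handle clusters with the same $w_o$. Apply Corollary 12(b) again, now to $Q=\{w_o:o\in I\}$. If $h_o\ne w_o$, then $|C_o\setminus Z|\le\delta_o$. By Lemma 14, deleting $Z$ and all such clusters with $o\in I$ removes $O(\mu/\alpha)$ points. For the surviving clusters, the candidates $w_o=h_o$ are distinct. ■

### 3.5 Runtime Analysis and the Main Theorem

The algorithm of Section 3.3 examines $N^{O(t)}$ sets. The algorithm of Section 3.4 solves two linear programs of polynomial size and computes $k$ dissents. Its running time is therefore polynomial, with an exponent independent of $\alpha$.

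**Theorem 18** *Fix $p\ge1$. There is a deterministic algorithm that, given $\alpha\in(0,1]$ and a $(1+\alpha,\epsilon)$-stable instance, outputs a clustering with at most $k$ clusters and error $O(\epsilon/\alpha)$ in time $N^{O(1/\alpha^{p+1})}$. Under the promise $\epsilon=0$, the target can be found exactly in time $N^{O(1/\alpha)}$.*

**Proof:** Compute $L$, $u$ and $j$. If $j<4$, apply Claim 7 or Claim 8.

Otherwise, run the algorithm of Section 3.4. Delete $Z_1$ and the points given by Claims 16 and 17. What remains of each optimal cluster lies either in $Y$ or in a single $X_\ell$ with $\ell\notin H$. The two claims then show that $\mathcal D$ and $V(O)$ agree on the remaining points. So $m:=\mathrm{dist}(\mathcal D,V(O))=O(\mu/\alpha)$.

All but $m$ points lie in some $k$ parts of $\mathcal D$, so step 4 moves at most $m$ points. The output is therefore within $2m+\epsilon n=O(\epsilon n/\alpha)$ of the target. In particular, it equals the target when $\epsilon=0$. ■

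## 4 Extension to Infinite Metric Spaces

Theorem 18 applies in any space where we can list a finite set of candidates that contains a nearly optimal solution. We carry this out for Euclidean space, with ties broken lexicographically. For $k$-means, the sampling argument below is due to Inaba, Katoh and Imai [IKI94].

**Corollary 19** *Consider $k$-median or $k$-means on rational points in a Euclidean space of any dimension, with centers allowed anywhere. On $(1+\alpha,\epsilon)$-stable instances, error $O(\epsilon/\alpha)$ can be achieved in time $N^{\mathrm{poly}(1/\alpha)}$.*

**Proof:** Let $F$ consist of all averages of $t=\lceil16/\alpha^2\rceil$ data points, with repetition allowed. Add arbitrary points if needed so that $|F|\ge k$. We claim that $F$ contains a $(1+\alpha/4)$-approximate center for every nonempty cluster $C$. Let $c^*$ be a best center for $C$.

For $k$-means, the average of $t$ uniform samples from $C$ has expected cost $1+1/t$ times that of $c^*$.

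For $k$-median, we may assume $c^*\notin C$. First-order optimality says that $c^*$ is the mean of the distribution on $C$ with probabilities proportional to $1/\|x-c^*\|$. If $\bar r$ is the average distance from $C$ to $c^*$, this distribution has variance

$$\frac{\sum_{x\in C}\|x-c^*\|}{\sum_{x\in C}1/\|x-c^*\|}\le\bar r^{\,2}.$$

So some average of $t$ samples is within $\bar r/\sqrt t\le\alpha\bar r/4$ of $c^*$, which proves the claim.

For $k$-median we also need rational distances. Round all distances in $X\cup F$ up to multiples of a rational $\eta$. Choose $\eta$ smaller than every gap between distinct distances, and smaller than $\alpha/4$ times every nonzero distance. Polynomially many bits suffice. This preserves the triangle inequality and all rankings, and increases costs by a factor of at most $1+\alpha/4$.

Since $(1+\alpha/4)^3\le1+\alpha$, the resulting finite instance is $(1+\alpha/4,\epsilon)$-stable. Apply Theorem 18. ■

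## 5 Tightness of the Bounds

Both reductions make a hard instance compete for centers with large groups of coincident points, which we call *blobs*. The way the blobs are clustered reveals the answer to the hard instance. We place different components so far apart that every near-optimal solution has a center in each. The target is always an optimal clustering.

For the first reduction we use the following consequence of the PCP theorem (see [CC08]). There is a constant $c_0>0$ such that, given a graph on $v$ vertices and an integer $k_0$, it is NP-hard to distinguish domination number at most $k_0$ from domination number at least $k_0+c_0v$.

**Theorem 20** *For all fixed rationals $0<\epsilon\le\alpha\le1$, it is NP-hard to achieve error $c_0\epsilon/(30\alpha)$ on $(1+\alpha,\epsilon)$-stable instances, even when $F=X$.*

**Proof:** Put $s=\lceil c_0v\rceil$ and $b=\lceil1/\alpha\rceil$. We may assume $1\le k_0\le v-s$. The instance has the following components:

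- the vertices of the graph, with $d^p=1$ on edges and $d^p=2$ on non-edges;
- $s$ pairs of blobs, each blob of size $b$, with $d^p=3/(2b)$ between the two blobs of a pair;
- one further blob that brings the total to $n=\lceil9v/\epsilon\rceil$ points. This is possible because $v+2sb\le5v/\alpha<n$.

Set $k=k_0+2s+1$. Let $h(i)$ be the optimal cost of the graph component with $i$ centers. Call a pair *merged* if only one of its blobs contains a center. The best solution with $t$ merged pairs costs $f(t)=h(k_0+t)+3t/2$.

If the domination number is at most $k_0$, then $h(k_0+t)=v-k_0-t$, so $f(t)=f(0)+t/2$. In the other case, any $i<k_0+s$ centers leave a vertex undominated. Then $h(i+1)\le h(i)-2$, so $f(t)\ge f(s)+(s-t)/2$. Thus the optimum merges no pair in the first case and every pair in the second.

Since $\mathsf{OPT}\le2v$, a near-optimal solution treats at most $4\alpha v$ pairs differently from the optimum. Its clustering is within $v+4\alpha vb\le9v\le\epsilon n$ of the target, so the instance is stable.

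On the paired blobs, the two possible targets are at distance $sb\ge c_0v/\alpha$. Since $\epsilon n\le10v$, the stated error amounts to fewer than $sb/2$ points. This distinguishes the two cases. ■

For the second reduction we use a theorem of Manurangsi [Man20]. Given a set system on a universe $E$ and an integer $q$, consider distinguishing the case where some $q$ sets cover $E$ from the case where every $q$ sets miss at least $|E|/4$ elements. Under Gap-ETH, this cannot be done in time $T(q)N^{o(q)}$ for any function $T$.

**Theorem 21** *Assume Gap-ETH. For general candidate sets, no algorithm with running time $T(\alpha)N^{o(1/\alpha^{p+1})}$ achieves error below $1/6$ on all $(1+\alpha,\alpha^2)$-stable instances.*

On these instances, Theorem 18 gives error $O(\alpha)$.

**Proof:** Put $t=\lceil q^{1/(p+1)}\rceil$, $\alpha=1/(20t)$ and $m=|E|$. The first component is the shortest-path metric of the following graph:

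- For each $i\in\{1,\dots,q\}$ there is an *anchor* carrying $m$ data points.
- For each element of $E$ there is a vertex carrying $t$ data points.
- For each $i$ and each set $S$ of the system, there is a candidate $(i,S)$. It has an edge of length $1/t$ to anchor $i$. Its edge to an element has length 1 if the element lies in $S$, and length $1+1/t$ otherwise.
- One extra candidate has an edge of length 1 to every element.

The second component consists of two blobs of size $b=(q+t)m/\alpha^2$, each with one candidate at its location. Between them, $d^p=m/(8b)$. Set $k=q+2$.

Every solution pays at least $\Phi_0=qm/t^p+tm\le2tm$ on the first component. The best solution that merges the blobs costs exactly $\Phi_0+m/8$, using the extra candidate and one candidate for each $i$.

A solution that separates the blobs has $q$ centers in the first component. If it omits an index $i$, that anchor is at distance at least 2 from every center, and the cost is at least $\Phi_0+m$. Otherwise it selects $q$ sets, and each uncovered element adds $t((1+1/t)^p-1)\ge1$ to $\Phi_0$. So the best separating solution costs $\Phi_0$ if a cover exists, and at least $\Phi_0+m/4$ in the other case.

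We have $\alpha\,\mathsf{OPT}\le(2tm+m/8)/(20t)<m/8$. Hence all near-optimal solutions separate the blobs in the first case, and all merge them in the second. The first component has at most $\alpha^2n$ data points, so the instance is $(1+\alpha,\alpha^2)$-stable.

On the blobs, the two possible targets are at distance $b\ge n/3$, so error below $1/6$ distinguishes them. The reduction has polynomial size and $1/\alpha^{p+1}=\Theta(q)$, which proves the theorem. ■

## 6 Conclusions and Open Problems

Restricting approximation stability to Voronoi-based clusterings leaves the error guarantee of [BBG13] intact, up to a constant factor. Its price is in the running time, whose exponent must grow with $1/\alpha$. No analogue should be expected for $k$-center, where exact recovery under approximation stability with any factor below 2 is hard unless NP = RP [BHW16].

Several questions remain. When there are many spare centers, our algorithm outputs a partition that need not itself be Voronoi-based. Can the same error be achieved by a set of $k$ centers? Theorem 21 uses a general metric, so faster algorithms may exist in Euclidean space. Finally, it would be useful to replace our two linear programs by a simple combinatorial procedure.
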